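# Revenue under Estimation Bias in Search Advertising: A Tangent-Line Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

A search engine that learns click probabilities with a multi-armed bandit (MAB) algorithm sets its prices from biased estimates. The main theorem of Xu, Qin and Liu bounds the resulting revenue loss by a bias term plus a remainder. It covers four cases: uniform or adaptive learning, with a short or a long learning stage. We treat all four with one short argument, which replaces the reciprocal in the price by a tangent line. Three cases follow as stated. In the fourth, long adaptive learning, we obtain the stated bound whenever the estimates for the top two ads are not positively correlated, and an additional covariance term in general. We then show that this case is false without the correction, and that our corrected rate is optimal in the length of the learning stage.

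## 1 Introduction

In search advertising, the price of a click is proportional to a ratio of two estimated click-through rates (CTRs). When a MAB algorithm collects the data, both estimates can be biased, they can be dependent, and the wrong ad can win. Theorem 3.1 of Xu, Qin and Liu [11] asserts that the bias accounts for nearly all of the lost revenue. With $n$ ads and $T$ learning rounds, the remainder is said to be $O(\sqrt{(n/T)\log T})$, and $O(n/T)$ once $T$ passes a threshold.

Our proof rests on the inequality $x(2a-x)\le a^2$. It lets us compare the revenue with a polynomial in two estimates, whose expectation we can compute exactly. As a result, we never condition an expectation on the ranking, identify the runner-up, bound a random denominator away from zero, or take a union bound over time. Beyond the Markov and Cauchy–Schwarz inequalities, the only outside result used is Hoeffding's lemma.

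The exact computation also reveals a term missing from [11]. **The $O(n/T)$ remainder claimed there for all adaptive algorithms is false**, so that clause cannot be proved as printed. We prove the rest of the theorem, prove that clause with the missing term restored, and give a two-ad counterexample that matches the corrected bound.

## 2 Setting

There are $n\ge2$ ads and one slot. Ad $k$ has bid $b_k>0$ and CTR $\rho_k$. Write $\mu_k=b_k\rho_k$, and order the ads so that $\mu_1>\mu_2\ge\dots\ge\mu_n$. Let $\Delta_k=\mu_1-\mu_k$ and $b_{\max}=\max_kb_k$. Logarithms are natural.

### 2.1 The Learning and Auction Stages

In each of $T$ learning rounds, a possibly randomized algorithm chooses an ad using the past observations. Given the past and the choice of ad $k$, a click occurs with probability $\rho_k$. Ad $k$ receives $T_k$ impressions and $C_k$ clicks in total. Its estimated CTR is $\widehat\rho_k=C_k/T_k$, and its score is $X_k=b_k\widehat\rho_k$. Every ad is shown at least once, so that these are defined.

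The auction stage displays an ad $w$ of highest score, with ties broken arbitrarily, and charges the second price. The revenue per impression and the expected loss are

$$R=\mu_w\frac{\max_{k\ne w}X_k}{X_w},\qquad \mathrm{Loss}=\mu_2-\mathbb E R .$$

If all scores are zero, we set $R=0$.

### 2.2 Two Classes of MAB Algorithms

The following classes are those of [11]. We write their failure probability $O(n/T)$ as $Kn/T$, and we fix $0<c<1$ and $c'>0$.

**Definition 2.1.** An algorithm is *uniform* if, with probability at least $1-Kn/T$, every $T_k$ is at least $cT/n$.

**Definition 2.2.** Let $T_{\max}=\max_kT_k$. An algorithm is *adaptive* if, with probability at least $1-Kn/T$, we have $T_1\ge cT_{\max}$ and

$$\min\Big(cT_{\max},\frac{4b_k^2}{\Delta_k^2}\log T\Big)\le T_k\le \frac{c'b_k^2}{\Delta_k^2}\log T\qquad\text{for all }k\neq1.$$

Enlarging $c'$ preserves adaptivity, so we take $c'\ge1/c$. Remark 3.1 discusses this normalization.

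One standard estimate handles the random sample sizes. Its proof is in Section 5.1.

**Lemma 2.1.** *For every algorithm, every ad $k$ and all $m,x>0$,*

$$\mathbb P\big(T_k\ge m,\ |\widehat\rho_k-\rho_k|\ge x\big)\le2e^{-2mx^2},\qquad \mathbb E(\widehat\rho_k-\rho_k)^2\le\frac1m+\mathbb P(T_k<m).$$

### 2.3 Related Work

The model, the thresholds and the held-out scheme of Section 3.2 come from [11]. So does the idea of separating correct from incorrect winners, which [5] also uses for a different auction mechanism. We know of no later proof of the theorem. Our comparison is with the outline in the main text of [11], as its supplementary appendix was not available to us.

The tangent-line inequality is the usual proof of Jensen's inequality. Linearizing a ratio estimator, and expressing its bias through a covariance, are classical in survey sampling [2, 6]. The tail bound in Lemma 2.1 appears in [3, Lemma 4.3], and related second-moment bounds appear in [8, 10]. The bias of a single arm's sample mean is studied in [4, 9, 10]. Our counterexample combines the mechanism behind that bias with elimination at geometrically spaced times, as in [1].

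## 3 Revenue and the Tangent Line

This section bounds the loss in terms of two quantities:

$$B=b_2\rho_2-b_2\,\mathbb E[\widehat\rho_2]\frac{\rho_1}{\mathbb E[\widehat\rho_1]},\qquad 
\Gamma=\frac{b_2\rho_1}{(\mathbb E[\widehat\rho_1])^2}\operatorname{Cov}(\widehat\rho_1,\widehat\rho_2).$$

The first is the bias term of [11]. The second reflects that a ratio is smaller on average when its numerator and denominator rise together.

### 3.1 Revenue Analysis

The thresholds of [11] are

$$T_0=\frac{4n}{\rho_1^2}\log T,\qquad T^{unif}_{min}=\frac{4nb_{\max}^2}{c\Delta_2^2}\log T,\qquad T^{adpt}_{min}=5c'\sum_{k\ne1}\frac{\max(b_1^2,b_k^2)}{\Delta_k^2}\log T .$$

Our implied constants depend only on $c$, $K$, $b_{\max}$ and $\rho_1$, which [11] also treats as constants (see its Remark 3.1). They do not depend on $n$, $T$ or the gaps. The remainders in [11] are written as $-O(\cdot)$, which we read as error terms of unspecified sign.

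**Theorem 3.1.**

*(a) For a uniform or adaptive algorithm with $T\ge T_0$,*
$$\mathrm{Loss}\le B+O\Big(\sqrt{\tfrac nT\log T}\Big).$$

*(b) For a uniform algorithm with $T\ge T^{unif}_{min}$,*
$$\mathrm{Loss}\le B+O\big(\tfrac nT\big).$$

*(c) For an adaptive algorithm with $T\ge T^{adpt}_{min}$,*
$$\mathrm{Loss}\le B+\Gamma+O\big(\tfrac nT\big),\qquad |\Gamma|=O\Big(\Delta_2\sqrt{\tfrac n{T\log T}}+\tfrac nT\Big).$$
*In particular, $\mathrm{Loss}\le B+O(n/T)$ if $\operatorname{Cov}(\widehat\rho_1,\widehat\rho_2)\le O(n/T)$.*

Section 5.2 contains the complete proof. The idea is to replace $1/X_1$ in $\mu_1X_2/X_1$ by its tangent at $\mathbb EX_1$. The resulting variable has mean exactly $\mu_2-B-\Gamma$, and it is at most $R$ whenever ad 1 wins. With high probability, another ad can win only in a near tie, which costs little. Past the larger thresholds there are no near ties.

**Remark 3.1.** The normalization $c'\ge1/c$ matters only in (c). If the given $c'$ is smaller, it multiplies the threshold by the constant $1/(cc')$. For fixed bids and CTRs, this excludes only finitely many more values of $T$. Part (c) therefore also holds at the unnormalized threshold, with constants that may depend on the instance.

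### 3.2 Held-Out Debiasing

The debiasing scheme of [11] shows the chosen ad twice in each round. One outcome guides the algorithm, and the other is kept for the final estimate. The guarantee claimed for this scheme survives the correction.

**Corollary 3.1.** *With held-out estimates, $\mathrm{Loss}\le O(\sqrt{(n/T)\log T})$ in case (a), and $\mathrm{Loss}\le O(n/T)$ in cases (b) and (c).*

*Proof.* Regard the guiding outcomes as part of the algorithm's internal randomness, so that Theorem 3.1 applies to the held-out estimates. Given that randomness, the allocation is fixed and the $\widehat\rho_k$ are independent with means $\rho_k$. Hence $B=\Gamma=0$. ∎

## 4 Adaptive Learning and Correlated Estimates

This section shows that $\Gamma$ cannot be dropped from Theorem 3.1(c). Under adaptive learning, $\widehat\rho_1$ fluctuates on the scale $1/\sqrt T$, while optional stopping can shift the mean of $\widehat\rho_2$ on the scale $1/\sqrt{\log T}$. An algorithm can make the shift depend on the fluctuation.

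**Example 4.1.** Let $n=2$, $b_1=b_2=1$, $\ell=\lceil\log T\rceil$ and $m_j=4^j\ell$.

1. Alternate between the ads. For each $j\ge0$ with $m_j\le T/4$, test whether the two sample means differ by more than $8\cdot2^{-j}$ when both ads have $m_j$ impressions. If no test succeeds, alternate to the end.
2. At the first success, put $m=m_j$ and call the ad with the larger mean the leader. Show it until it has $T-2m$ impressions in total.
3. If the leader's mean now exceeds $1/2$ and the other ad's mean is below $1/8$, give the last $m$ impressions to the other ad. Otherwise give them to the leader.

**Theorem 4.1.** *This algorithm is adaptive for every pair of distinct CTRs, with $c=1/2$, $c'=3200$ and $K=2$. For $\rho_1=1/2$ and $\rho_2=1/8$, as $T\to\infty$,*

$$\mathrm{Loss}-B=\Omega\Big(\frac1{\sqrt{T\log T}}\Big).$$

The proof is in Section 5.3. The instance is fixed and $T\ge T^{adpt}_{min}$ for all large $T$, so no choice of constants rescues the adaptive $O(n/T)$ claim. The lower bound also matches Theorem 3.1(c). It concerns the class in Definition 2.2, and does not decide whether a particular member, such as UCB, has remainder $O(n/T)$.

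## 5 Appendix

### 5.1 Proof of Lemma 2.1

Hoeffding's lemma [7] states that $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2/8}$ for $Y\in[0,1]$ and real $\lambda$. Applying it in each round, given the past and the chosen ad, yields

$$\mathbb E\exp\big(\lambda(C_k-\rho_kT_k)-\lambda^2T_k/8\big)\le1 .$$

Take $\lambda=\pm4x$. If $T_k\ge m$ and $\pm(\widehat\rho_k-\rho_k)\ge x$, the exponent is at least $2mx^2$. Markov's inequality gives the tail bound. In the second moment, the event $T_k\ge m$ therefore contributes at most $\int_0^\infty2e^{-2mu}\,du=1/m$. Its complement contributes at most $\mathbb P(T_k<m)$. ∎

### 5.2 Proof of Theorem 3.1

**The tangent line.** Put $a=\mathbb EX_1$ and $\kappa=\mu_1/a$. Since $\mathbb E\widehat\rho_1\ge\mathbb EC_1/T\ge\rho_1/T$, we have $a>0$ and $\kappa\le T$. Define

$$L=\frac{\mu_1X_2(2a-X_1)}{a^2}.$$

Substituting $\mathbb E[X_1X_2]=a\,\mathbb EX_2+\operatorname{Cov}(X_1,X_2)$ gives $\mathbb EL=\mu_2-B-\Gamma$. That is,

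$$\mathrm{Loss}=B+\Gamma+\mathbb E[L-R].\tag{1}$$

We always have $L-R\le2\kappa b_2$. If all scores vanish, then $L=R=0$, so we may assume $X_w>0$ when comparing $L$ with $R$. If $w=1$, the inequality $X_1(2a-X_1)\le a^2$ gives $L\le\mu_1X_2/X_1\le R$.

**A wrong winner.** Set

$$\varepsilon=b_{\max}\sqrt{\frac{n\log T}{cT}}\ \text{ in (a)},\qquad \varepsilon=\frac{\Delta_2}2\ \text{ in (b) and (c)},$$

and let $r_k=\max(\varepsilon,\Delta_k/2)$. On the event in Definition 2.1 or 2.2,

$$T_k\ge \frac{b_k^2\log T}{r_k^2}\qquad\text{for all }k.\tag{2}$$

In (a) and (b), this follows from $cT_{\max}\ge cT/n\ge b_{\max}^2\varepsilon^{-2}\log T$. In (c), the upper bounds on the $T_k$ give $\sum_{k\ne1}T_k\le T/5$. Hence $cT_{\max}\ge 4cT/5\ge4\max(b_1^2,b_k^2)\Delta_k^{-2}\log T$ for each $k\ne1$, and (2) again follows.

By (2) and Lemma 2.1, the event

$$G=\{|X_k-\mu_k|<r_k\text{ for all }k\}$$

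fails with probability at most $Kn/T+2n/T^2$. On $G$, any ad with $\Delta_k\ge2\varepsilon$ loses, because

$$X_k<\mu_1-\Delta_k/2\le\mu_1-\varepsilon<X_1.$$

In (b) and (c) this forces $w=1$, so $L\le R$ on $G$.

In (a), suppose that $G$ holds and $w\ne1$. Then $\Delta_w<2\varepsilon$, so $X_2\le X_w<\mu_w+\varepsilon<X_1+2\varepsilon$. Therefore

$$R\ge\frac{(X_w-\varepsilon)X_1}{X_w}\ge X_1-\varepsilon\ge\mu_1-2\varepsilon,$$

$$L\le\frac{\mu_1(X_1+2\varepsilon)(2a-X_1)_+}{a^2}\le\mu_1+4\kappa\varepsilon .$$

Combining these bounds,

$$\mathbb E[L-R]\le O(\kappa n/T)+\begin{cases}(2+4\kappa)\varepsilon&\text{in (a)},\\0&\text{in (b) and (c)}.\end{cases}\tag{3}$$

**The sizes of $\kappa$ and $\Gamma$.** Let $v=(K+1/c)n/T$. For both classes, Lemma 2.1 with $m=cT/n$ gives $\mathbb E(\widehat\rho_1-\rho_1)^2\le v$. Since $\Delta_k\le b_1\rho_1$, each of the three thresholds implies $T\ge2n\rho_1^{-2}\log T$. If $\log T\ge2(K+1/c)$, it follows that $|\mathbb E\widehat\rho_1-\rho_1|\le\sqrt v\le\rho_1/2$, so $\kappa\le2$. Otherwise $\kappa\le T\le e^{2(K+1/c)}$. Thus $\kappa=O(1)$.

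Lemma 2.1 also bounds $\operatorname{Var}\widehat\rho_2$ by $v$ for uniform algorithms, and by $v+\Delta_2^2/(4b_2^2\log T)$ for adaptive ones. By Cauchy–Schwarz,

$$|\Gamma|\le\frac{\kappa^2b_2}{\rho_1}\sqrt{v\operatorname{Var}\widehat\rho_2}=\begin{cases}O(n/T)&\text{(uniform)},\\ O\big(n/T+\Delta_2\sqrt{n/(T\log T)}\big)&\text{(adaptive)}.\end{cases}\tag{4}$$

Both bounds are $O(\sqrt{(n/T)\log T})$, as $2\le n\le T$. Inserting (3) and (4) into (1) proves all three parts. ∎

### 5.3 Proof of Theorem 4.1

Draw an independent sequence of click outcomes for each ad in advance. Let $H$ be the event that, for both ads and every $j$ with $m_j\le T/4$, the mean of the first $m_j$ outcomes is within $2^{-j}$ of the CTR. Hoeffding's inequality gives $\mathbb P(H^c)\le4Te^{-2\ell}\le4/T$.

Write $\Delta=\rho_1-\rho_2$. On $H$, success of test $j$ implies that ad 1 leads and that $\Delta>6\cdot2^{-j}$. Failure implies $\Delta\le10\cdot2^{-j}$.

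**Adaptivity.** Assume $H$, and note that test $0$ cannot succeed. If test $j$ is the first to succeed, then $36\ell/\Delta^2<m\le400\ell/\Delta^2$, and $m\le T_2\le2m\le T_1$.

If no test succeeds, both counts are at least $T_{\max}/2$. Moreover $T<1600\ell/\Delta^2$, because either the last test has $m_j>T/16$, or there is no test and $T<4\ell$. Since $\log T\le\ell\le2\log T$, Definition 2.2 holds in both cases.

**The loss.** Let $\rho_1=1/2$ and $\rho_2=1/8$, and take $T$ large. As $\Delta=3/8$, the first success on $H$ occurs at $j=5$. Fix $m=1024\ell$.

Let $U$ be the mean of the first $T-2m$ outcomes of ad 1. Let $V$ and $V'$ be the means of the first and second blocks of $m$ outcomes of ad 2. These three variables are independent. Define

$$W=V+\tfrac12(V'-V)\,\mathbf 1\{U>\tfrac12,\ V<\tfrac18\}.$$

On $H$ we have $\widehat\rho_2=W$ and $|\widehat\rho_1-U|\le m/(T-m)=O(\log T/T)$. Consequently,

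$$\mu_2-B=\frac{\mathbb E\widehat\rho_2}{2\,\mathbb E\widehat\rho_1}=\mathbb EW+O(\log T/T).$$

By Hoeffding's inequality, with probability $1-O(1/T)$ the event $H$ holds together with $U\ge2/5$ and $V,V'\le1/4$. Ad 1 then wins, and $R=W/(2\widehat\rho_1)$. We have

$$\frac1{2U}=2-2U+\frac{(2U-1)^2}{2U},\qquad \mathbb E(2U-1)^2=\frac1{T-2m}.$$

Since $R$, $U$ and $W$ are bounded, it follows that $\mathbb ER=\mathbb E[W(2-2U)]+O(\log T/T)$. Subtracting and using independence,

$$\begin{aligned}\mathrm{Loss}-B&=\mathbb E[W(2U-1)]+O(\log T/T)\\&=\mathbb E\big(U-\tfrac12\big)_+\cdot\mathbb E\big(\tfrac18-V\big)_++O(\log T/T).\end{aligned}$$

By the central limit theorem, $\mathbb P(U-\frac12\ge T^{-1/2})$ and $\mathbb P(\frac18-V\ge m^{-1/2})$ have positive limits. The product of the two expectations is therefore $\Omega(1/\sqrt{T\log T})$, which dominates the error term. ∎
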